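# Resolution limits for out-of-sample extension of graph adjacency spectral embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-sample extension of the adjacency spectral embedding places a new vertex using only its edges and the embedding already computed. In a random dot product graph, known extensions have error of order $n^{-1/2}$. When edge probabilities stay away from 0 and 1, the whole graph gives no better rate. We determine the best possible accuracy without this restriction. It is given by a Fisher information in which the Bernoulli variances are floored at $n^{-1/2}$. A bias-corrected weighted least-squares extension attains this accuracy for every latent position distribution. For a broad class of distributions, we prove a matching lower bound for all extensions that are insensitive to perturbations of size $\exp(-n^{1/6})$. In particular, none of these extensions beats $n^{-3/4}$ in any direction. In a mixed-membership model with $\mathrm{Beta}(\alpha,\alpha)$ memberships, $\alpha<1$, the smallest resolvable membership is of order $n^{-1/2}$ for least squares, $n^{-(3-\alpha)/4}$ for the best such extension, and $n^{-1/(1+\alpha)}$ for the whole graph. Keeping the embedding in place of the graph can therefore cost a power of $n$.

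## 1 Introduction

Given the adjacency matrix $A$ of a graph on $n$ vertices, the adjacency spectral embedding (ASE; Sussman et al., 2012) represents the vertices by the rows of an $n\times d$ matrix $\hat X$ of scaled leading eigenvectors. Suppose that a new vertex arrives, with edges $a\in\{0,1\}^n$ to the old ones. An out-of-sample (OOS) extension must place it using $\hat X$ and $a$ alone.

Levin et al. (2018) showed that two such extensions estimate the latent position of the new vertex with error $O(n^{-1/2}\log n)$, matching the bound for a recomputed embedding. This leaves two questions. How accurate can any extension be? And is anything lost by keeping $\hat X$ in place of $A$? The aim of this paper is to answer the first question up to constants, and to show that the loss in the second can be polynomial in $n$.

## 2 Background and Notation

OOS extensions of eigenvector methods were developed by Bengio et al. (2003), and for the ASE by Tang et al. (2013). Levin et al. (2018) studied a linear least-squares (LLS) extension and a constrained maximum-likelihood (ML) extension. They proved a central limit theorem for the first and conjectured one for the second. Their ML error bound assumes a *margin condition*: all edge probabilities lie in $(\epsilon,1-\epsilon)$. Levin et al. (2021) treat the Laplacian embedding as well.

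Under the margin condition, Xie and Xu (2023) showed that one Newton step from the ASE estimates a latent position as efficiently as an oracle that knows all the other positions. Wu and Xie (2022) proved the same for a surrogate likelihood. Both methods use only $\hat X$ and the edges of one vertex, so in that setting $\hat X$ is as good as the true positions. The lower bounds of Jin and Ke (2017) and Yan and Levin (2023) concern estimation from the whole graph. They do not distinguish the graph from its embedding.

Without the margin condition, the two can differ. An old vertex whose probability $p$ of joining the new vertex is tiny carries information of order $1/p$, provided we know that $p$ is tiny. A row of the ASE estimates $p$ only to within $n^{-1/2}$. This suggests that an extension can extract information of order $1/(p+n^{-1/2})$ and no more. We prove that this is so.

The lower bound is the main difficulty. The central limit theorem for the ASE (Athreya et al., 2016) describes the leading digits of a fixed number of rows. An extension sees many digits of every row, and these might encode better estimates of the latent positions. To exclude this, we prove a local limit bound for all $nd$ entries of $\hat X$ jointly, at a stretched-exponentially small scale.

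Several tools are borrowed. Our estimator modifies the one-step estimator of Xie and Xu (2023) by a corrected score of the kind used for measurement error (Stefanski, 1989; Nakamura, 1990). Rates faster than $n^{-1/2}$ under infinite Fisher information are classical (Ibragimov and Has'minskii, 1981). Our local limit bound combines a change of variables in the style of the Kac–Rice formula with the tilting and Fourier method used to count graphs with given degrees (McKay and Wormald, 1990; Barvinok and Hartigan, 2013). Its arithmetic condition is related to the least common denominator of Rudelson and Vershynin (2008).

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The $i$th row of $X$, as a column vector, is $X_i$, and $\|X\|_{2\to\infty}=\max_i\|X_i\|$. Positive constants $c,C$ do not depend on $n$ and may change between lines, and $\asymp$ means equality up to such constants. Throughout,
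$$
\sigma=n^{-1/2},\qquad \eta_n=\exp(-n^{1/6}),\qquad v(x,y)=x^Ty\,(1-x^Ty).
$$

### 2.2 Roadmap

Section 3 defines the model and the extensions. Section 4 gives the upper and lower bounds, Section 5 applies them to a mixed-membership model, and Section 6 concludes. Detailed proofs are in the appendix.

## 3 Out-of-sample Embedding for ASE

**Definition 1 (Random dot product graph; Young and Scheinerman, 2007).** Let $F$ be a distribution on $\mathbb R^d$ whose support $\mathcal X$ satisfies $x^Ty\in[0,1]$ for all $x,y\in\mathcal X$. The rows of $X\in\mathbb R^{n\times d}$ are drawn i.i.d. from $F$. Given $X$, the symmetric hollow matrix $A$ has independent entries $A_{ij}\sim\mathrm{Bernoulli}(X_i^TX_j)$ for $i<j$.

We fix $F$ and assume that $\Delta=\mathbb EX_1X_1^T$ is invertible. Put
$$
P=XX^T,\quad P^\circ=\mathbb E[A\mid X],\quad E=A-P^\circ,\quad S=X^TX,
$$
$$
v_{ij}=v(X_i,X_j),\qquad \Gamma_i=\sum_{j\ne i}v_{ij}X_jX_j^T.
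$$
The ASE is $\hat X=U_AS_A^{1/2}$, where $S_A$ holds the top $d$ eigenvalues of $A$ and $U_A$ their eigenvectors. Let $W$ be the orthogonal matrix minimizing $\|\hat X-XW\|_F$.

The new vertex has a nonrandom position $w\in\mathcal X$, which may depend on $n$. Given $X$, its edges $a_i\sim\mathrm{Bernoulli}(X_i^Tw)$ are independent of each other and of $A$. We write $\Pr_w$ for the resulting law.

An *extension* is a sequence of measurable maps $\hat w(\hat X,a)$, which may depend on $F$. Its error is $W\hat w-w$. Since $\|w\|\le1$, we project all extensions onto the ball of radius 2.

**Definition 2.** An extension is *stable* if, for all large $n$ and all $a$,
$$
\|\hat w(Z',a)-Q^T\hat w(Z,a)\|\le 1/n
$$
whenever $Q$ is orthogonal, $\|Z'-ZQ\|_F\le\eta_n$, $\|Z\|_{2\to\infty}\le2$ and $Z^TZ\succeq I$.

Thus a rotation-equivariant extension is stable even if its Lipschitz constant is as large as $\exp(n^{1/6})/n$. There is no restriction on running time.

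### 3.1 Least Squares and Maximum Likelihood OOS

The LLS extension is $\hat w_{\rm LS}=(\hat X^T\hat X)^{-1}\hat X^Ta$. The ML extension maximizes the Bernoulli likelihood, with $\hat X$ in place of $X$, over
$$
\hat{\mathcal T}_\epsilon=\{u:\epsilon\le\hat X_i^Tu\le1-\epsilon\text{ for all }i\}.
$$

### 3.2 Corrected Weighted Least Squares OOS

Define
$$
g(t)=\big(t^2(1-t)^2+\sigma^2\big)^{-1/2},\qquad
J_n(w)=\mathbb E\big[g(X_1^Tw)X_1X_1^T\big].
$$
The matrix $J_n$ is the Fisher information with a floor on the variance. It satisfies $\Delta/2\preceq J_n(w)\preceq\sqrt n\,\Delta$. On any bounded interval,
$$
g\le\sigma^{-1},\qquad |g^{(m)}|\le C_mg^{m+1},\qquad g(t)\le Cg(p)\big(1+|t-p|/\sigma\big). \tag{1}
$$
The last bound holds because $1/g$ is Lipschitz there and is at least $\sigma$.

Let $\hat p_i=\hat X_i^T\hat w_{\rm LS}$, and estimate the variance of $(W\hat X_i)^Tw$ by
$$
\hat s_i=\sum_jv(\hat X_i,\hat X_j)\big(\hat X_j^T(\hat X^T\hat X)^{-1}\hat w_{\rm LS}\big)^2.
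$$
The *corrected extension* is
$$
\hat w_{\rm C}=\Big(\sum_ig(\hat p_i)\hat X_i\hat X_i^T\Big)^{-1}
\sum_i\big(g(\hat p_i)a_i+g'(\hat p_i)\hat s_i\big)\hat X_i .
$$
The term in $g'$ removes the bias caused by computing weights from noisy positions. Each $\hat s_i$ is the value of one quadratic polynomial at $\hat X_i$, so the total cost is $O(nd^2)$.

Both $\hat w_{\rm LS}$ and $\hat w_{\rm C}$ are equivariant. Near the matrices in Definition 2, their Lipschitz constants are polynomial in $n$. Hence both are stable.

## 4 Main Results

We start from a standard type of expansion (compare Athreya et al., 2016). The appendix proves it in the form we need.

**Lemma 1.** Let $Z_i=S^{-1}\sum_jE_{ij}X_j$. Then $\max_i\|Z_i\|=O_P(\sigma\sqrt{\log n})$, and
$$
\max_i\|W\hat X_i-X_i-Z_i\|=O_P(n^{-1}\log n),
$$
$$
W\hat w_{\rm LS}-w=S^{-1}X^T(a-Xw)+O_P(n^{-1}).
$$

The upper bound needs no further assumption on $F$.

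**Theorem 1.** For every sequence $w=w_n\in\mathcal X$,
$$
\|J_n(w)^{1/2}(W\hat w_{\rm C}-w)\|=O_P(n^{-1/2}).
$$

*Proof.* The error is the inverse of a weighted Gram matrix applied to a corrected score. After normalization by $J_n(w)$, Lemma 3 bounds the score by $O_P(\sqrt n)$, and Lemma 4 bounds the inverse by $O_P(1/n)$. Both lemmas are proved in Appendix A. ∎

**Definition 3.** The distribution $F$ is *regular* if:

1. $\mathcal X$ is convex and does not contain the origin;
2. $F(\mathbb B(x,2r))\le CF(\mathbb B(x,r))$ for all balls $\mathbb B(x,r)$ centered in $\mathcal X$;
3. on some open ball, $F$ has a density bounded above and away from zero.

For regular $F$, positions within the error ellipsoid of Theorem 1 can produce the same edges and almost exactly the same embedding.

**Theorem 2.** Let $F$ be regular and $M>0$. There are $c,C>0$ such that the following holds for all large $n$. If $w,w'\in\mathcal X$ and
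$$
n(w'-w)^TJ_n(w)(w'-w)\le M,
$$
then $(X,A,a)\sim\Pr_w$ and $(X',A',a')\sim\Pr_{w'}$ can be coupled so that, with probability at least $c$, there is an orthogonal $Q$ with
$$
a'=a,\qquad \|\hat X'-\hat XQ\|_F\le\eta_n,\qquad \|W'-WQ\|\le C/n. \tag{2}
$$

*Proof.* Lemma 5 shows that $w$ and $w'$ cannot be reliably distinguished if the embedding is replaced by latent positions with independent Gaussian errors. Theorem 3 below transfers this conclusion to the ASE. Details are in Appendix B. ∎

**Corollary 1.** In the setting of Theorem 2, every stable extension and every unit vector $e$ satisfy, for large $n$,
$$
\max_{u\in\{w,w'\}}\Pr_u\Big[|e^T(W\hat w-u)|\ge\tfrac12|e^T(w'-w)|-C/n\Big]\ge c. \tag{3}
$$
In particular, for every $w\in\mathcal X$:

1. some $u\in\mathcal X$ within $C\sigma$ of $w$ has $\Pr_u[\|J_n(u)^{1/2}(W\hat w-u)\|\ge c\sigma]\ge c$;
2. for every unit $e$, some $u\in\mathcal X$ within $n^{-3/4}$ of $w$ has $\Pr_u[|e^T(W\hat w-u)|\ge cn^{-3/4}]\ge c$.

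*Proof.* By Lemma 1, $\hat X$ meets the conditions on $Z$ in Definition 2 with probability tending to one. When (2) also holds, the two aligned estimates differ by at most $C/n$. The triangle inequality gives (3).

For the first claim, write $J=J_n(w)$. By convexity we can choose $h=w'-w$ with $\|J^{1/2}h\|=\sigma$. Take $e=Jh/\|Jh\|$. Then $e^Th\ge n^{-3/4}$, and $|e^Tx|\le(e^Th)\|J^{1/2}x\|/\sigma$ for every $x$. Also $J_n(w')\succeq cJ$ by (1). Now apply (3).

For the second claim, $\mathcal X$ is convex and contains a ball. Hence some $w'\in\mathcal X$ within $n^{-3/4}$ of $w$ has $|e^T(w'-w)|\ge cn^{-3/4}$. Since $\|J\|\le\sqrt n$, (3) applies. ∎

**Remark.** Theorem 1 and Corollary 1 identify the local minimax rate of stable extensions at every point of a regular model. If $\Delta$ has distinct eigenvalues, $Q$ in (2) can be taken diagonal. The only equivariance then needed in Definition 2 is under the arbitrary signs of the eigenvectors.

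To state the local limit bound, let
$$
\Sigma(x)=\Delta^{-1}\mathbb E[v(x,X_1)X_1X_1^T]\Delta^{-1}.
$$
In the *Gaussian model*, $Y=X+D$, where given $X$ the rows $D_i\sim\mathcal N(0,\Sigma(X_i)/n)$ are independent. Let $q(Y\mid X)$ be the conditional density. The next theorem says that, after a rotation and a minute perturbation, the law of the ASE dominates a constant multiple of almost all of this law.

**Theorem 3.** Let $F$ be regular and $\epsilon>0$. There are $c,C>0$ and, for all large $n$, a set $\mathcal G$ of pairs $(X,Y)$ with probability at least $1-\epsilon$ in the Gaussian model, together with a measurable function $\mu(Y\mid X,A)\ge0$, such that:

1. $\int\mu(Y\mid X,A)\,dY\le1$;
2. if $\mu(Y\mid X,A)>0$, some orthogonal $Q$ satisfies $\|\hat XQ-Y\|_F\le C\eta_n^2$ and $\|WQ-I\|\le C/n$;
3. $\mathbb E[\mu(Y\mid X,A)\mid X]\ge c\,q(Y\mid X)$ for all $(X,Y)\in\mathcal G$.

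*Proof.* See Appendix C. ∎

## 5 An Example

We now compare the embedding with the graph in a degree-corrected mixed-membership model (Jin et al., 2017). Fix $0<\alpha<1$, and let $F$ be the law of
$$
U\cdot(B,1-B)^T,\qquad U\sim\mathrm{Uniform}[1/2,3/4],\quad B\sim\mathrm{Beta}(\alpha,\alpha),
$$
with $U$ and $B$ independent. The new vertex has position $w_\theta=(1/2,\theta)^T$. Here $\theta$ measures its membership in the second community, and $\theta=0$ is a pure vertex.

Let $\theta_n\to0$ be positive. An estimate $\hat\theta$ *resolves* $\theta_n$ if $(\hat\theta-\theta)/\theta_n\to0$ in probability both for $\theta=0$ and for $\theta=\theta_n$. For an extension, we take $\hat\theta$ to be the second coordinate of $W\hat w$.

**Theorem 4.** In this model:

1. The LLS extension resolves $\theta_n$ if and only if $n^{1/2}\theta_n\to\infty$.
2. Some stable extension resolves $\theta_n$ if and only if $n^{(3-\alpha)/4}\theta_n\to\infty$. In that case $\hat w_{\rm C}$ does.
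3. Some function of $(A,a)$ resolves $\theta_n$ if and only if $n^{1/(1+\alpha)}\theta_n\to\infty$. The condition is necessary even when $X$ is known. It is sufficient using only $a$ and a summary of $A$ with $O(n^{1/(1+\alpha)}\log n)$ bits.
4. We have $\sqrt n\,\inf_{u\in\hat{\mathcal T}_0}\|Wu-w_0\|\to\infty$ in probability.

*Proof.* See Appendix D. ∎

The three exponents are strictly increasing, since $(3-\alpha)(1+\alpha)=4-(1-\alpha)^2$. For $\alpha=1/2$ they are $1/2$, $5/8$ and $2/3$. As $\alpha\to0$ they tend to $1/2$, $3/4$ and $1$, so the exponent $3/4$ in Corollary 1 is sharp over regular distributions.

The summary in part 3 has $o(n)$ bits, so the loss in part 2 is not caused by limited storage. Part 4 shows that the ML extension is not $\sqrt n$-consistent at $w_0$ for any choice of $\epsilon=\epsilon_n\ge0$. The central limit theorem conjectured for it therefore cannot hold in the generality of the one for LLS.

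## 6 Discussion and Conclusion

For regular random dot product graphs, the accuracy of stable OOS extension is determined by $J_n$. Under a margin condition, $J_n$ converges to the Fisher information and the rate $n^{-1/2}$ is optimal. Without one, the rate can be improved, but never past $n^{-3/4}$, while the graph itself can allow rates arbitrarily close to $n^{-1}$.

Our lower bound does not cover unstable functions of exact eigenvectors, and we have not identified sharp constants. The summary in Theorem 4 is found by exhaustive search, so that comparison concerns information rather than running time. Sparse graphs and the Laplacian embedding are natural next cases.

## References

- Athreya, A., Priebe, C. E., Tang, M., Lyzinski, V., Marchette, D. J. and Sussman, D. L. (2016). A limit theorem for scaled eigenvectors of random dot product graphs. *Sankhya A* 78.
- Barvinok, A. and Hartigan, J. A. (2013). The number of graphs and a random graph with a given degree sequence. *Random Structures & Algorithms* 42.
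- Bengio, Y., Paiement, J.-F., Vincent, P., Delalleau, O., Le Roux, N. and Ouimet, M. (2003). Out-of-sample extensions for LLE, Isomap, MDS, eigenmaps, and spectral clustering. *NIPS*.
- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
- Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.
- Jin, J. and Ke, Z. T. (2017). A sharp lower bound for mixed-membership estimation. arXiv:1709.05603.
- Jin, J., Ke, Z. T. and Luo, S. (2017). Mixed membership estimation for social networks. arXiv:1708.07852.
- Levin, K., Roosta-Khorasani, F., Mahoney, M. W. and Priebe, C. E. (2018). Out-of-sample extension of graph adjacency spectral embedding. arXiv:1802.06307.
- Levin, K., Roosta, F., Tang, M., Mahoney, M. W. and Priebe, C. E. (2021). Limit theorems for out-of-sample extensions of the adjacency and Laplacian spectral embeddings. *JMLR* 22.
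- McKay, B. D. and Wormald, N. C. (1990). Asymptotic enumeration by degree sequence of graphs of high degree. *European J. Combin.* 11.
- Nakamura, T. (1990). Corrected score function for errors-in-variables models. *Biometrika* 77.
- Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218.
- Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
- Sussman, D. L., Tang, M., Fishkind, D. E. and Priebe, C. E. (2012). A consistent adjacency spectral embedding for stochastic blockmodel graphs. *JASA* 107.
- Tang, M., Park, Y. and Priebe, C. E. (2013). Out-of-sample extension for latent position graphs. arXiv:1305.4893.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.
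- Wu, D. and Xie, F. (2022). Statistical inference of random graphs with a surrogate likelihood function. arXiv:2207.01702.
- Xie, F. and Xu, Y. (2023). Efficient estimation for random dot product graphs via a one-step procedure. *JASA* 118.
- Yan, H. and Levin, K. (2023). Minimax rates for latent position estimation in the generalized random dot product graph. arXiv:2307.01942.
- Young, S. J. and Scheinerman, E. R. (2007). Random dot product graph models for social networks. *WAW*.

## Appendix

We use the following variance bound for functions of the rows of $A$.

**Lemma 2.** Let $f_1,\dots,f_n$ be square-integrable functions of independent random variables, each variable entering at most two of the functions. Then $\operatorname{Var}\sum_if_i\le2\sum_i\operatorname{Var}f_i$.

*Proof.* In Hoeffding's orthogonal decomposition, each nonempty set of variables indexes a nonzero component of at most two $f_i$. Apply $(x+y)^2\le2x^2+2y^2$ to each such pair of components. ∎

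We also use two standard inequalities (for the first, see Tsybakov, 2009, Lemma 2.6):
$$
\int\min(f,f')\ge\tfrac12e^{-\mathrm{KL}(f'\|f)},\qquad
\mathrm{KL}\big(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(p)\big)\le\frac{(p'-p)^2}{p(1-p)}. \tag{4}
$$

## A Proof of Theorem 1

By equivariance, we may replace $\hat X$ by $\hat XW^T$ throughout this section. Then $W=I$ and $X^T\hat X$ is symmetric. We work on the event $S\succeq cnI$, whose probability tends to one.

*Proof of Lemma 1.* Put $E_0=A-P$ and $D=\hat X-X$. Hoeffding's inequality and a net give $\|E_0\|=O_P(\sqrt n)$. By Weyl's inequality, $\|\hat X\hat X^T-P\|\le2\|E_0\|$. Lemma 5.4 of Tu et al. (2016) gives
$$
\|D\|_F^2\le C\|\hat X\hat X^T-P\|_F^2/\lambda_{\min}(S),
$$
so $\|D\|_F=O_P(1)$.

The equation $A\hat X=\hat X\hat X^T\hat X$ can be written as
$$
D\hat X^T\hat X=E_0X+E_0D-XD^T\hat X. \tag{5}
$$
Multiply by $X^T$. The symmetric matrix $H=X^TD$ satisfies
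$$
H\hat X^T\hat X+SH=X^TE_0X+X^TE_0D-SD^TD=O_P(n).
$$
Hence $H=O_P(1)$, and so $D^T\hat X=O_P(1)$ and $\hat X^T\hat X=S+O_P(1)$.

Hoeffding's inequality gives $\|E_0X\|_{2\to\infty}=O_P(\sqrt{n\log n})$, which bounds the $Z_i$. Moreover,
$$
(E_0^2X)_i=\sum_{j\ne i}E_{ij}\sum_{l\ne i}(E_0)_{jl}X_l+O(n).
$$
Given $X$, the inner sums are independent of row $i$. A second application of Hoeffding's inequality therefore gives $\|E_0^2X\|_{2\to\infty}=O_P(n\log n)$. Multiplying (5) by $E_0$ and using $\|E_0^2D\|=O_P(n)$, we get $\|E_0D\|_{2\to\infty}=O_P(\log n)$. Substitution in (5) proves the expansion of $\hat X$.

Finally, $\hat w_{\rm LS}-w=(\hat X^T\hat X)^{-1}\hat X^T(a-Xw-Dw)$. Conditional independence gives $D^T(a-Xw)=O_P(1)$, and the last claim follows. ∎

Write $J=J_n(w)$ and $|x|_*=\|J^{-1/2}x\|\le C\|x\|$. Let $p_i=X_i^Tw$, $g_i=g(p_i)$ and $b_i=|X_i|_*+\sigma$. Since $\mathbb Eg_i|X_i|_*^2=d$ and $g_i\le\sqrt n$,
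$$
\mathbb Eg_ib_i^2\le C,\qquad \mathbb Eg_ib_i\le Cn^{1/4}. \tag{6}
$$
With $\hat J=\sum_ig(\hat p_i)\hat X_i\hat X_i^T$, we have, before projection,
$$
\hat J(\hat w_{\rm C}-w)=\mathcal U:=\sum_i\big[g(\hat p_i)(a_i-\hat X_i^Tw)+g'(\hat p_i)\hat s_i\big]\hat X_i.
$$
Put $u=\hat w_{\rm LS}$. By Lemma 1, it suffices to work on the event $\|u-w\|\le M\sigma$ for an arbitrarily large fixed $M$.

**Lemma 3.** We have $|\mathcal U|_*=O_P(\sqrt n)$.

*Proof.* Let $V_i=X_i+Z_i$ and $C_i=\operatorname{Cov}(Z_i\mid X)=S^{-1}\Gamma_iS^{-1}$. By Lemma 1, $\hat s_i=u^TC_iw+O_P(n^{-3/2}\log n)$ uniformly in $i$.

Consider the function $[g(y^Tu)(a_i-y^Tw)+g'(y^Tu)s]\,y$ for $\|y-X_i\|\le\sigma\log n$ and $|s|\le C/n$. By (1), its derivatives in $y$ and in $s$ are bounded in $|\cdot|_*$ by
$$
C(\log n)^3(1+g_i|a_i-p_i|)(1+g_ib_i)
\quad\text{and}\quad C\sqrt n(\log n)^2g_ib_i,
$$
respectively. Also $\mathbb E[g_i|a_i-p_i|\mid X]\le2$. By (6), replacing each $(\hat X_i,\hat s_i)$ by $(V_i,u^TC_iw)$ thus changes $\mathcal U$ by $O_P(n^{1/4}\log^4n)$. Adding $\sum_ig(V_i^Tu)C_iw$ changes it by $O(\sqrt n)$.

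It remains to bound $\sum_iH_i(\psi_h)$ uniformly over $h\in[-M,M]^d$, where
$$
\psi_h(y)=g\big(y^T(w+\sigma h)\big)y,\qquad
H_i(\psi)=\psi(V_i)(a_i-V_i^Tw)+\psi'(V_i)C_iw,
$$
and $\psi'$ denotes the Jacobian.

Fix $h$, and let $\psi=\partial_h^\beta\psi_h$ with $\beta\in\{0,1\}^d$. The $V_i$ lie in a fixed bounded set. On bounded sets, (1) gives
$$
|\psi(y)|_*\le Cg(y^Tw)|y|_*,\qquad
|\psi'(y)|_*\le C\sigma^{-1}g(y^Tw)(|y|_*+\sigma),\qquad
|\psi''(y)|_*\le C\sigma^{-3}.
$$
Given $X$, the vector $Z_i$ is a sum of independent centered vectors $\zeta_j$ of norm at most $C/n$. Taylor expansion about $V_i-\zeta_j$ gives
$$
\mathbb E[\psi(V_i)\zeta_j^Tw\mid X]
=\mathbb E[\psi'(V_i)\mid X]\operatorname{Cov}(\zeta_j\mid X)w+O(n^{-3}\sigma^{-3}).
$$
Summing over $j$ shows that $|\mathbb E[H_i(\psi)\mid X]|_*\le C\sigma$. Furthermore,
$$
|H_i(\psi)|_*\le C(1+\|Z_i\|/\sigma)^3\,g_ib_i\,(|a_i-p_i|+\sigma).
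$$
Given $X$, the vector $Z_i/\sigma$ has bounded moments and is independent of $a_i$. Thus $\mathbb E[|H_i(\psi)|_*^2\mid X]\le Cg_ib_i^2$. Lemma 2, applied coordinatewise, and (6) yield $\mathbb E|\sum_iH_i(\psi)|_*^2\le Cn$.

The fundamental theorem of calculus in each coordinate gives
$$
\sup_{[-M,M]^d}|f|_*^2\le C\sum_{\beta\in\{0,1\}^d}\int_{[-M,M]^d}|\partial^\beta f|_*^2.
$$
Since $H_i$ is linear in $\psi$, this proves the uniform bound. ∎

**Lemma 4.** We have $\|(J^{-1/2}\hat JJ^{-1/2})^{-1}\|=O_P(1/n)$.

*Proof.* The matrices $B_i=g_iJ^{-1/2}X_iX_i^TJ^{-1/2}$ are i.i.d., with mean $I$ and $\mathbb E\|B_i\|_F^2\le C\sqrt n$. Their average therefore tends to $I$ in probability.

Let $\mathcal I=\{i:\|Z_i\|\le M\sigma\}$. Conditional Chebyshev gives $\mathbb E\sum_{i\notin\mathcal I}\operatorname{tr}B_i\le Cn/M^2$, with $C$ independent of $M$. Hence $\sum_{\mathcal I}B_i\succeq nI/2$ with probability at least $1-C/M^2-o(1)$.

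For $i\in\mathcal I$, Lemma 1 and (1) give $g(\hat p_i)\ge c_Mg_i$ and $\hat X_i\hat X_i^T\succeq\frac12X_iX_i^T-(M+1)^2\sigma^2I$. Consequently
$$
\hat J\succeq c_M\big(nJ/4-(M+1)^2\sqrt n\,I\big).
$$
Since $J\succeq\Delta/2$, the lemma follows. ∎

## B Proof of Theorem 2

From here through Appendix C, $F$ is regular. Let $\mathbb B_0$ be the ball in Definition 3 with its radius halved. If $x\in\mathcal X$ and $y\in\mathbb B_0$, then $y$ can be moved a fixed distance in the directions $\pm x$ without leaving $\mathcal X$. Since $\|x\|\ge c$,
$$
v(x,y)\ge c\qquad(x\in\mathcal X,\ y\in\mathbb B_0). \tag{7}
$$
Thus $\Sigma(x)$ has eigenvalues in $[c,C]$. It is also Lipschitz in $x$.

**Lemma 5.** Let $f_w$ be the density of $(Y,a)$ in the Gaussian model, with $a$ independent of $Y$ given $X$. For $w,w'\in\mathcal X$, $h=w'-w$ and large $n$,
$$
\mathrm{KL}(f_{w'}\|f_w)\le Cn\,h^TJ_n(w)h.
$$

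*Proof.* Partition $\mathcal X$ into the Voronoi cells of a maximal $\sigma$-separated set, and reveal the cell of each $X_i$. This can only increase the divergence. The observations remain i.i.d., so consider $i=1$, with cell $\mathcal V$.

The cell has diameter at most $2\sigma$ and contains all points of $\mathcal X$ at distance less than $\sigma/2$ from its center. By convexity, it contains a full ball of radius $c\sigma$. Let $\mathbb B_1$ be this ball with its radius halved. The doubling condition gives $F(\mathbb B_1)\ge cF(\mathcal V)$.

As in (7), $v(x,w)\ge c\sigma$ on $\mathbb B_1$. Since $|v(x,w)-v(X_1,w)|\le2\sigma$ there, it follows that $v(x,w)\ge c/g(X_1^Tw)$ on $\mathbb B_1$.

Put $\xi=D_1/\sigma$. For $x\in\mathcal V$, the Gaussian log likelihoods of $Y_1$ at $x$ and at $X_1$ differ by at most
$$
\zeta=C(1+\|\xi\|+\sigma\|\xi\|^2).
$$
So $\mathbb B_1$ has posterior probability at least $ce^{-2\zeta}$ given $(\mathcal V,Y_1)$. Let $m=\mathbb E[X_1\mid\mathcal V,Y_1]$. By concavity of $t(1-t)$,
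$$
v(m,w)\ge ce^{-2\zeta}/g(X_1^Tw).
$$
The law of $(\mathcal V,Y_1)$ does not depend on $w$, and given this pair, $a_1$ is Bernoulli with mean $m^Tw$. By (4) and $\|m-X_1\|\le2\sigma$, the divergence for one observation is at most
$$
C\,\mathbb E\Big[e^{2\zeta}g(X_1^Tw)\big((X_1^Th)^2+\sigma^2\|h\|^2\big)\Big]\le Ch^TJ_n(w)h.
$$
Here we used $\mathbb E[e^{2\zeta}\mid X_1]\le C$ for large $n$. ∎

*Proof of Theorem 2.* By Lemma 5 and (4), $\int\min(f_w,f_{w'})\ge\beta$ for some $\beta=\beta(F,M)>0$. Apply Theorem 3 with $\epsilon=\beta/4$.

After drawing $(X,A,a)\sim\Pr_w$, draw $Y$ from $\mu(\cdot\mid X,A)$, and declare failure with the remaining probability. Off the failure event, $(Y,a)$ has density at least
$$
c\,\mathbb E\big[\mathbf 1_{\mathcal G}(X,Y)\,q(Y\mid X)\Pr_w(a\mid X)\big],
$$
where the expectation is over $X$. This expectation is at most $f_w$ and has total mass at least $1-\epsilon$. The densities for $w$ and $w'$ therefore have overlap at least $c(\beta-2\epsilon)$.

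Couple the two pairs $(Y,a)$ maximally, and then draw the remaining variables from their conditional laws. With probability at least $c\beta/2$, neither draw fails and the pairs agree. If $Q_1,Q_2$ are the two rotations from Theorem 3, then $Q=Q_1Q_2^T$ satisfies (2), with $C\eta_n^2$ in place of $\eta_n$.

To justify the remark in Section 4, note that on this event $QS_{A'}-S_AQ=O(\sqrt n\,\eta_n^2)$. Suppose that $\Delta$ has distinct eigenvalues. With probability tending to one, the $j$th diagonal entry of $S_A$ and the $l$th of $S_{A'}$ differ by at least $cn$ for all $j\ne l$. Then $Q$ is within $O(\eta_n^2/\sqrt n)$ of a diagonal sign matrix, which may replace it in (2). ∎

## C Proof of Theorem 3

The ASE solves $AY=YY^TY$. We fix a typical $Y$ from the Gaussian model and estimate the probability, over $A$, that this equation nearly holds. A change of variables then gives a statement about $\hat X$.

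Set
$$
\tau=\eta_n^2,\qquad L=n/\tau,\qquad k=\lceil n^{1/6}\log n\rceil,\qquad\rho=n^{-9/22}.
$$
These satisfy
$$
\log L\ll k\ll n\rho^2,\qquad k\log L\ll n,\qquad n^2\rho^5\to0. \tag{8}
$$
Let $G=\{i:X_i\in\mathbb B_0\}$. Discard fewer than $k$ of its indices and split the rest, in order, into *blocks* of size $k$. For a set $R$ of indices, $Y_R$ is the corresponding submatrix of rows.

Write $|t|_{\mathbb T}=\operatorname{dist}(t,2\pi\mathbb Z)$. For $\Theta\in\mathbb R^{n\times d}$, put
$$
t_{ij}=\Theta_i^TY_j+\Theta_j^TY_i,\qquad
\mathcal E(\Theta)=\sum_{j\in G}\sum_{i\ne j}|t_{ij}|_{\mathbb T}^2.
$$
The $t_{ij}$ do not change if we replace $\Theta$ by $\Theta-YK$ with $K$ skew-symmetric.

### C.1 Technical Lemmas

**Lemma 6.** Let $\mathcal D$ be an $nd\times nd$ block-diagonal matrix with symmetric $d\times d$ blocks between $cnI$ and $CnI$. Suppose that $\mathcal R$ has entries bounded by $C$, and that $x^T(\mathcal D+\mathcal R)x\ge cn\|x\|^2$ for all $x$. Then $|\det(\mathcal D+\mathcal R)|\asymp\det\mathcal D$.

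*Proof.* The matrix $\mathcal D^{-1/2}\mathcal R\mathcal D^{-1/2}$ has entries $O(1/n)$, so its trace and Frobenius norm are bounded. Its eigenvalues $\nu$ thus satisfy $\sum\nu=O(1)$ and, by Schur's inequality, $\sum|\nu|^2=O(1)$. The last hypothesis gives $\operatorname{Re}(1+\nu)\ge c$. Now sum $\log|1+\nu|=\operatorname{Re}\nu+O(|\nu|^2)$. ∎

**Lemma 7.** With probability tending to one in the Gaussian model, $|G|\ge c_0n$, $\|Y\|_{2\to\infty}\le2$, and the following hold.

1. For every block $R$ and every $\|u\|\le L^3$,
$$
\sum_{j\in R}|u^TY_j|_{\mathbb T}^2\ge ck\min(\|u\|^2,1). \tag{9}
$$
2. If $\|\Theta\|_F\le L$ and $\mathcal E(\Theta)\le nk$, there is a skew-symmetric $K$ with entries in $n^{-1}\mathbb Z$ and $\|K\|\le CL$ such that
$$
\sum_i\min(\|(\Theta-YK)_i\|^2,1)\le Ck. \tag{10}
$$

*Proof.* The bounds on $|G|$ and $Y$ follow from the law of large numbers and Gaussian tails. Conditionally on which $X_i$ lie in $\mathbb B_0$, the $Y_i$ with $i\in G$ are i.i.d. with bounded density.

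Let $H$ be a nonzero matrix with $d$ columns, let $\mathcal L$ be a set whose points are separated by a fixed positive constant, and let $\beta$ be small. Then, for $i\in G$,
$$
\Pr\big[\|Y_i\|\le2,\ \operatorname{dist}(HY_i,\mathcal L)\le\beta\big]\le C\beta(1+1/\|H\|). \tag{11}
$$
To see this, integrate along lines parallel to a top right singular vector of $H$. The image of a segment of length 4 comes within $\beta$ of at most $C(1+\|H\|)$ points of $\mathcal L$. Each point accounts for a part of the segment of length at most $2\beta/\|H\|$.

For part 1, take $H=u^T$ with $\|u\|\ge1$, and $\mathcal L=2\pi\mathbb Z$. For a small constant $\beta$, (11) and Hoeffding's inequality show that, except with probability $e^{-k/8}$, at most half of the $j\in R$ have $\|Y_j\|\le2$ and $|u^TY_j|_{\mathbb T}\le2\beta$. Take a union bound over the blocks and over a $\beta/2$-net of $\{1\le\|u\|\le L^3\}$. The net has size $e^{O(\log L)}$, so (9) follows in this range. For $\|u\|\le1$ we have $|u^TY_j|_{\mathbb T}=|u^TY_j|$, and (9) follows by scaling. In particular, $Y_R^TY_R\succeq ckI$.

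For part 2, let $\Pi_R$ project $\mathbb R^k$ onto the orthogonal complement of the columns of $Y_R$, and put
$$
\mathcal L_R=\{\Pi_Rm:m\in2\pi\mathbb Z^k,\ \|m\|\le L^2\}.
$$
This set is separated by a positive constant. Indeed, suppose that $0\ne m\in2\pi\mathbb Z^k$, $\|m\|\le2L^2$ and $\|\Pi_Rm\|\le1$. Write $m=Y_Ru+\Pi_Rm$. Then $\|u\|\le L^3$, and (9) gives $\sqrt k\|u\|\le C\|\Pi_Rm\|$. Hence $2\pi\le\|m\|\le C\|\Pi_Rm\|$.

Let $b=2k/(c_0\sqrt n)$, and condition on $Y_R$. If $\|H\|\ge C_1b$ with $C_1$ large, the bound (11) for $\mathcal L_R$ and $\beta=2b$ is at most $1/4$. The $k\times d$ matrices with $C_1b\le\|H\|\le L$ have a $b/2$-net of size $e^{O(k\log L)}=e^{o(n)}$. By Hoeffding's inequality and a union bound, with probability tending to one, every block $R$ and every such $H$ satisfy
$$
\#\{i\in G\setminus R:\operatorname{dist}(HY_i,\mathcal L_R)\le b\}<|G\setminus R|/2. \tag{12}
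$$

The rest of the argument is deterministic. Given $\Theta$ as in part 2, averaging gives a block $R$ with
$$
\sum_{i\notin R}\sum_{j\in R}|t_{ij}|_{\mathbb T}^2\le k^2/c_0.
$$
For at least half of the $i\in G\setminus R$, the vector $(t_{ij})_{j\in R}=Y_R\Theta_i+\Theta_RY_i$ is then within $b$ of a point of $2\pi\mathbb Z^k$. That point has norm at most $L^2$. Applying $\Pi_R$ and using (12), we obtain $\|\Pi_R\Theta_R\|\le C_1b$.

Write $\Theta_R=Y_RK_0+\Pi_R\Theta_R$, so that $\|K_0\|\le CL$, and put $e_i=\Theta_i+K_0Y_i$. Then $(t_{ij})_{j\in R}$ is within $Cb$ of $Y_Re_i$. Apply (9) to $e_i$, sum over $i\notin R$, and bound each of the remaining $k$ terms by 1. This gives
$$
\sum_i\min(\|e_i\|^2,1)\le Ck.
$$
With $K_s=K_0+K_0^T$, we have $t_{ij}=e_i^TY_j+e_j^TY_i-Y_i^TK_sY_j$. It follows that
$$
\sum_{i,j\in G}|Y_i^TK_sY_j|_{\mathbb T}^2\le Cnk.
$$
Summing (9) over the blocks gives $\sum_{i\in G}\min(\|K_sY_i\|^2,1)\le Ck$. Applying (9) again, to each row of $K_s$, gives $\|K_s\|^2\le Ck/n$. Thus (10) holds for the skew-symmetric part of $K_0$. Rounding its entries to $n^{-1}\mathbb Z$ preserves (10). ∎

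Next we tilt the edge probabilities so that $AY$ has mean close to $YY^TY$. With probability tending to one, (7) gives $cnI\preceq\Gamma_i\preceq nI$ for all $i$. Put
$$
\Lambda_i=\Gamma_i^{-1}SD_i,\qquad s_{ij}=\Lambda_i^TY_j+\Lambda_j^TY_i.
$$
For fixed $(X,Y)$, let $\kappa=\log\mathbb E[e^{\langle\Lambda,EY\rangle}\mid X]$, and reweight the law of $A$ by $e^{\langle\Lambda,EY\rangle-\kappa}$. Since $\langle\Lambda,EY\rangle=\sum_{i<j}s_{ij}E_{ij}$, the edges remain independent. Denote their new means and variances by $\tilde P_{ij}$ and $\tilde v_{ij}$, with $\tilde P_{ii}=0$. Define
$$
\tilde\Gamma_i=\sum_{j\ne i}\tilde v_{ij}Y_jY_j^T,\qquad z=(YY^T-P^\circ)Y,
$$
$$
r=(YY^T-\tilde P)Y+Y(X^TY-Y^TX),\qquad
\tilde q=(\det S)^n\,e^{\kappa-\langle\Lambda,z\rangle}\prod_i\det(2\pi\tilde\Gamma_i)^{-1/2}.
$$

**Lemma 8.** In the Gaussian model, $\|D\|_F$, $\|X^TD\|$, $\|r\|_F/\sqrt n$ and $q(Y\mid X)/\tilde q$ are $O_P(1)$.

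*Proof.* Condition on $X$, with $S$ and all $\Gamma_i$ between $cnI$ and $nI$. The first two claims follow from second moments. The Taylor expansions below are made on the event $\|D\|_{2\to\infty}\le\sigma\log n$. Put $\delta_{ij}=\|D_i\|+\|D_j\|$, so that $\mathbb E\delta_{ij}^m\le C_m\sigma^m$.

We have $z=DY^TY+XD^TY+\operatorname{diag}(P)Y$. Hence $z_i=SD_i+O_P(1)$ uniformly in $i$. Since $X^T\Lambda$ and $\sum_iP_{ii}\Lambda_i^TX_i$ are $O_P(1)$, we also get
$$
\langle\Lambda,z\rangle=\sum_i\Lambda_i^T\Gamma_i\Lambda_i+O_P(1). \tag{13}
$$
From $\tilde P_{ij}-P_{ij}=v_{ij}s_{ij}+O(s_{ij}^2)$ for $i\ne j$,
$$
((\tilde P-P^\circ)Y)_i=SD_i+\sum_{j\ne i}v_{ij}(\Lambda_j^TX_i)X_j+O\Big(\sum_j\delta_{ij}^2\Big).
$$
The last two terms have bounded second moments, and $X^TY-Y^TX=O_P(1)$. This proves the claim about $r$.

Expanding the log moment generating function of each edge gives
$$
\kappa=\tfrac12\sum_i\Lambda_i^T\Gamma_i\Lambda_i
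+\sum_{i<j}\Big[v_{ij}(\Lambda_i^TX_j)(\Lambda_j^TX_i)+h_{ij}(D_i,D_j)+O(\delta_{ij}^4)\Big],
$$
where each $h_{ij}$ is a cubic form with bounded coefficients. The first terms in brackets are centered and uncorrelated, with variances $O(n^{-2})$. The cubic terms are centered, with variances $O(n^{-3})$, and each is correlated with only $O(n)$ others. The remainders have bounded total mean. Therefore
$$
\kappa=\tfrac12\sum_i\Lambda_i^T\Gamma_i\Lambda_i+O_P(1). \tag{14}
$$
Similarly, for linear forms $\ell_{ij}$ with bounded coefficients,
$$
\sum_i\log\frac{\det\tilde\Gamma_i}{\det\Gamma_i}
\le\sum_i\operatorname{tr}\Gamma_i^{-1}(\tilde\Gamma_i-\Gamma_i)
=\frac1n\sum_{i\ne j}\big[\ell_{ij}(D_i,D_j)+O(\delta_{ij}^2)\big]=O_P(1). \tag{15}
$$

Let $q^*$ be the density of independent $\mathcal N(X_i,S^{-1}\Gamma_iS^{-1})$ rows. Equations (13)–(15) say that $q^*/\tilde q=O_P(1)$. Finally,
$$
\mathrm{KL}(q\|q^*)\le C\sum_i\|nS^{-1}\Gamma_iS^{-1}-\Sigma(X_i)\|_F^2.
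$$
This is $O_P(1)$ over $X$, because $S/n$ and $\Gamma_i/n$ differ from their population versions by $O(1/n)$ in mean square. Since $\mathbb E_q(\log(q/q^*))_+\le\mathrm{KL}(q\|q^*)+1$, we conclude that $q/q^*=O_P(1)$. ∎

Define $\mathcal G$ by the following conditions:

- the conclusions of Lemma 7 hold;
- $\Gamma_i\succeq cnI$ for all $i$, $\|S/n-\Delta\|\le n^{-1/3}$ and $\|D\|_{2\to\infty}\le\sigma\log n$;
- the four quantities in Lemma 8 are at most $C_\epsilon$.

For $C_\epsilon$ and $n$ large, $\mathcal G$ has probability at least $1-\epsilon$. Constants may now depend on $\epsilon$. On $\mathcal G$ we have $\max|s_{ij}|=o(1)$. Hence $\tilde v_{ij}\ge c$ whenever $i$ or $j$ belongs to $G$, and $cnI\preceq\tilde\Gamma_i\preceq CnI$.

### C.2 A Local Limit Bound

Let $\Omega=\Xi-\Xi^T$, where $\Xi$ is an independent $d\times d$ matrix of standard normals. Define
$$
\Psi(Y)=YY^TY-AY+YN,\qquad N=X^TY-Y^TX-\Omega.
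$$
The term $YN$ selects one rotation of the embedding. Let $\phi_\tau$ be the $\mathcal N(0,\tau^2I)$ density on $\mathbb R^{n\times d}$. Write $\tilde{\mathbb E}$ for expectation over $\Omega$ and the tilted graph.

**Lemma 9.** For large $n$ and all $(X,Y)\in\mathcal G$,
$$
\tilde{\mathbb E}\,\phi_\tau(\Psi(Y))\ge c\prod_i\det(2\pi\tilde\Gamma_i)^{-1/2}.
$$

*Proof.* We have $\Psi=r-(A-\tilde P)Y-Y\Omega$. Let $\varphi_{ij}$ be the characteristic function of $A_{ij}-\tilde P_{ij}$ under the tilted law. Fourier inversion gives
$$
\tilde{\mathbb E}\phi_\tau(\Psi)=(2\pi)^{-nd}\int\chi(\Theta)e^{-\tau^2\|\Theta\|_F^2/2}\,d\Theta, \tag{16}
$$
where
$$
\chi(\Theta)=e^{-\mathrm i\langle\Theta,r\rangle}\,\omega(\Theta)\prod_{i<j}\varphi_{ij}(t_{ij}),\qquad
\omega(\Theta)=e^{-\|Y^T\Theta-\Theta^TY\|_F^2/2}.
$$
We compare this integral with $I_0=\int e^{-\mathcal Q(\Theta)/2}d\Theta$, where
$$
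\mathcal Q(\Theta)=\sum_{i<j}\tilde v_{ij}t_{ij}^2+\|Y^T\Theta-\Theta^TY\|_F^2.
$$

*Step 1: the Gaussian integral.* We first show that $\mathcal Q(\Theta)\ge cn\|\Theta\|_F^2$. Choose a skew-symmetric $K$ such that $\Theta'=\Theta-YK$ has $Y_G^T\Theta'_G$ symmetric. This is possible because $Y_G^TY_G\succeq cnI$. Then
$$
\sum_{i,j\in G}t_{ij}^2=2\|\Theta'_GY_G^T\|_F^2+2\|Y_G^T\Theta'_G\|_F^2\ge cn\|\Theta'_G\|_F^2.
$$
The diagonal terms contribute only $O(\|\Theta'_G\|_F^2)$. For $i\notin G$,
$$
cn\|\Theta'_i\|^2\le2\sum_{j\in G}t_{ij}^2+C\|\Theta'_G\|_F^2.
$$
Together these give $n\|\Theta'\|_F^2\le C\mathcal Q(\Theta)$. Moreover,
$$
Y^T\Theta-\Theta^TY=Y^TYK+KY^TY+O(\sqrt n\|\Theta'\|_F),
$$
so $n^2\|K\|_F^2\le C\mathcal Q(\Theta)$. The lower bound on $\mathcal Q$ follows.

The matrix of $\mathcal Q$ differs from $\operatorname{diag}(\tilde\Gamma_i)$ by bounded entries. By Lemma 6,
$$
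(2\pi)^{-nd}I_0\asymp\prod_i\det(2\pi\tilde\Gamma_i)^{-1/2},\qquad I_0\ge e^{-Cn\log n}. \tag{17}
$$

*Step 2: small frequencies.* On the convex set $\mathcal B=\{\|\Theta\|_{2\to\infty}\le\rho\}$, Taylor expansion and (8) give
$$
\chi=\exp\big(-\mathcal Q/2-\mathrm iU+V+o(1)\big),
$$
uniformly, where
$$
U=\langle\Theta,r\rangle+\tfrac16\sum_{i<j}\kappa^{(3)}_{ij}t_{ij}^3,\qquad
V=\tfrac1{24}\sum_{i<j}\kappa^{(4)}_{ij}t_{ij}^4.
$$
The cumulants $\kappa^{(m)}_{ij}$ are bounded.

Give $\Theta$ the density $e^{-\mathcal Q/2}/I_0$. By Step 1, $\Theta$ is the image of a standard normal vector $\xi$ under a linear map of norm at most $C\sigma$. In particular, $\Pr(\mathcal B)\to1$ and $\mathbb E|V|\le C$.

On $\mathcal B$, the function $V$ is $Cn\rho^3$-Lipschitz in $\xi$, and $n\rho^3\to0$. Extend it to the whole space with the same Lipschitz constant. Gaussian concentration gives a number $m$ such that $\mathbb E|\mathbf 1_{\mathcal B}e^{V-m}-1|\to0$. Since $\mathbb E|V|\le C$, we have $m=O(1)$.

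The function $U$ is odd. Its derivatives in $\Theta$ satisfy
$$
\|\nabla_{\Theta_i}U\|\le\|r_i\|+C(n\|\Theta_i\|^2+\|\Theta\|_F^2),\qquad
\|\nabla_\Theta^2U\|\le Cn\|\Theta\|_{2\to\infty}.
$$
Hence $\mathbb E\|\nabla_\xi U\|^4\le C$ and $\mathbb E\|\nabla_\xi^2U\|^4\to0$. The Poincaré inequality gives $s^2:=\operatorname{Var}U\le C$.

The second-order Poincaré inequality (Chatterjee, 2009, Theorem 2.2) applies to any twice continuously differentiable function $U$ of a standard normal vector with finite fourth moment. It bounds the total variation distance from the normal law with the same mean and variance by
$$
2\sqrt5\,s^{-2}\big(\mathbb E\|\nabla_\xi U\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2_\xi U\|^4\big)^{1/4}.
$$
Also $|\mathbb Ee^{-\mathrm iU}-e^{-s^2/2}|\le s^2$, which covers small $s$. Thus $\mathbb Ee^{-\mathrm iU}=e^{-s^2/2}+o(1)$, and
$$
\operatorname{Re}\int_{\mathcal B}\chi\,e^{-\tau^2\|\Theta\|_F^2/2}\ge cI_0,\qquad
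\int_{\mathcal B}|\chi|\le CI_0. \tag{18}
$$

*Step 3: all other frequencies.* Put $\Phi=\prod_{i<j}|\varphi_{ij}(t_{ij})|$. The identity
$$
|\varphi_{ij}(t)|^2=1-2\tilde v_{ij}(1-\cos t)
$$
gives $|\varphi_{ij}(t)|\le e^{-c\tilde v_{ij}|t|_{\mathbb T}^2}$ for all $t$, and $|\varphi_{ij}(t)|\ge e^{-t^2}$ for $|t|\le1$.

The region $\|\Theta\|_F>L$ contributes at most $(C/\tau)^{nd}e^{-n^2/4}$ to the integral in (16). The region where $\|\Theta\|_F\le L$ and $\mathcal E(\Theta)>nk$ contributes at most $(2L)^{nd}e^{-cnk}$. Both are $o(I_0)$.

For every remaining $\Theta\notin\mathcal B$, Lemma 7 supplies one of at most $L^C$ matrices $K$ for which $\Theta'=\Theta-YK$ satisfies (10). Let $\mathcal O=\{i:\|\Theta'_i\|>\rho/2\}$.

If $\mathcal O$ is empty, then $\|K\|\ge\rho/4$ and $\|\Theta'\|_F^2\le Ck$. It follows that
$$
\|Y^T\Theta-\Theta^TY\|_F\ge cn\rho-C\sqrt{nk}\ge cn\rho.
$$
These points contribute at most $(2L)^{nd}e^{-cn^2\rho^2}=o(I_0)$.

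Now suppose that $|\mathcal O|=l\ge1$. For each $i\in\mathcal O$, (9) and (10) give
$$
\sum_{j\in G\setminus\{i\}}|t_{ij}|_{\mathbb T}^2\ge cn\rho^2-Ck\ge cn\rho^2.
$$
The factors of $\Phi$ that involve $\mathcal O$ therefore have product at most $e^{-cln\rho^2}$.

Replace the rows of $\Theta'$ in $\mathcal O$ by arbitrary vectors of norm at most $\sigma$. The same factors then have product at least $e^{-Ckl}$, and the other factors are unchanged. The new point belongs to
$$
\mathcal B_0=\{\|\Theta\|_{2\to\infty}\le\rho/2,\ \|\Theta\|_F^2\le Ck\}.
$$
Each original row ranges over a ball of radius $CL$, and each replacement over a ball of radius $\sigma$. By Fubini's theorem, the contribution of a fixed pair $(K,\mathcal O)$ is at most
$$
(CL/\sigma)^{dl}\,e^{Ckl-cln\rho^2}\int_{\mathcal B_0}\Phi. \tag{19}
$$

For each $\Theta\in\mathcal B_0$, solve $Y^TYK'+K'Y^TY=Y^T\Theta-\Theta^TY$ for a skew-symmetric $K'$, and round its entries to $n^{-1}\mathbb Z$. Then $\|K'\|\le C\sqrt{k/n}=o(\rho)$, so $\Theta-YK'\in\mathcal B$. Also $\omega(\Theta-YK')\ge c$. There are at most $n^C$ possible $K'$, and these translations preserve $\Phi$. By (18),
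$$
\int_{\mathcal B_0}\Phi\le n^C\int_{\mathcal B}|\chi|\le n^CI_0.
$$
Summing (19) over $K$ and $\mathcal O$ gives at most
$$
L^CI_0\sum_{l\ge1}e^{l(Ck-cn\rho^2)}=o(I_0)
$$
by (8). Together with (16)–(18), this proves the lemma. ∎

### C.3 Theorem 3 proof details

Let $\lambda=\lambda_{\min}(\Delta)$, and let $\mathcal A$ be the event that $\|A-P\|\le\lambda n/4$ and $\|\Psi(Y)\|_F\le n\tau$. For a small constant $c_1$, define
$$
\mu(Y\mid X,A)=c_1(\det S)^n\,\mathbf 1_{\mathcal G}(X,Y)\,\mathbb E_\Omega\big[\phi_\tau(\Psi(Y))\mathbf 1_{\mathcal A}\big].
$$
Since $N$ is skew-symmetric, $Y^T\Psi-\Psi^TY=Y^TYN+NY^TY$. On $\mathcal G\cap\mathcal A$ it follows that
$$
\|N\|_F\le C\sqrt n\,\tau,\qquad \|AY-YY^TY\|_F\le Cn\tau. \tag{20}
$$

*Part 1.* Fix $X$, $A$ and $\Omega$, and let $\mathcal Y$ be the set of $Y$ for which $\mathcal G$ and $\mathcal A$ hold. On its convex hull, $\|Y\|_{2\to\infty}$, $\|D\|_F$, $\|X^TD\|$ and $\|N\|$ are bounded. The derivative of $\Psi$ is
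$$
\Psi'(Y)[H]=H(Y^TY+N)+(YY^T+YX^T-A)H+YH^TD.
$$
Its matrix differs from that of $H\mapsto HS$ by bounded entries. In operator norm,
$$
YY^T+YX^T-A=P+(P-A)+O(\sqrt n).
$$
Since $P\succeq0$, we have $\langle H,\Psi'(Y)[H]\rangle\ge cn\|H\|_F^2$ on the convex hull. Hence $\Psi$ is injective on $\mathcal Y$, and Lemma 6 gives $|\det\Psi'|\ge c(\det S)^n$. Changing variables,
$$
c(\det S)^n\int_{\mathcal Y}\phi_\tau(\Psi(Y))\,dY\le\int\phi_\tau=1.
$$
Averaging over $\Omega$ proves part 1 for small $c_1$.

*Part 2.* Let $U_\perp$ hold the remaining eigenvectors of $A$. Their eigenvalues are at most $\lambda n/4$, while those of $Y^TY$ and $S_A$ are at least $\lambda n/2$. Multiplying the residual in (20) by $U_\perp^T$ and using this gap gives $\|U_\perp^TY\|_F\le C\tau$.

Put $Z=U_A^TY$. Its singular values are of order $\sqrt n$. Multiplying the residual by $U_A^T$ gives $S_AZ-ZZ^TZ=O(n\tau)$, so $ZZ^T=S_A+O(\sqrt n\,\tau)$. Thus $S_A^{-1/2}Z$ is within $O(\tau/\sqrt n)$ of an orthogonal matrix $Q$, and $\|\hat XQ-Y\|_F\le C\tau$.

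The matrix $WQ$ is the orthogonal polar factor of $X^T\hat XQ=S+O(1)$. Since $S\succeq cnI$, it equals $I+O(1/n)$.

*Part 3.* On $\mathcal A$, (20) says that $\|EY-z\|_F\le Cn\tau$. Undoing the tilt therefore gives
$$
\mathbb E[\phi_\tau(\Psi)\mathbf 1_{\mathcal A}\mid X]
=e^{\kappa-\langle\Lambda,z\rangle+o(1)}\,\tilde{\mathbb E}[\phi_\tau(\Psi)\mathbf 1_{\mathcal A}].
$$
We have $\|\tilde P-P\|=o(n)$. By Hoeffding's inequality and a net, $\|A-P\|>\lambda n/4$ has tilted probability at most $e^{-cn^2}$. Also $\phi_\tau\le\tau^{-nd}$ everywhere, and $\phi_\tau(\Psi)\le\tau^{-nd}e^{-n^2/2}$ when $\|\Psi\|_F>n\tau$. Removing the indicator thus changes the tilted expectation by at most $e^{-cn^2}$. This is negligible compared with the bound in Lemma 9.

Lemma 9 and the definition of $\mathcal G$ now give
$$
\mathbb E[\mu(Y\mid X,A)\mid X]\ge c\,\tilde q\ge c\,q(Y\mid X).\qquad∎
$$

## D Proof of Theorem 4

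The support is the trapezoid $\{x\ge0:1/2\le x_1+x_2\le3/4\}$, with density comparable to $\min(x_1,x_2)^{\alpha-1}$. For $x\in\mathcal X$ and $r\le1$, integration gives
$$
F(\mathbb B(x,r))\asymp r^2\big(\min(x_1,x_2)+r\big)^{\alpha-1}.
$$
So $F$ is regular. For small $\theta\ge0$ and $0<t\le1$, we also have
$$
v(x,w_\theta)\asymp x_1+\theta,\qquad \mathbb E(X_{11}+t)^{-1}\asymp t^{\alpha-1}. \tag{21}
$$

*Part 1.* By Lemma 1, the LLS error is $O_P(\sigma)$. At $\theta=0$, its second coordinate divided by $\sigma$ converges to a normal law with variance $\Sigma(w_0)_{22}>0$. This proves both directions.

*Necessity in part 3.* By (4) and (21), the laws of $(X,A,a)$ satisfy
$$
\mathrm{KL}(\Pr_{w_0}\|\Pr_{w_\theta})\le Cn\theta^2\,\mathbb E(X_{11}+\theta)^{-1}\le Cn\theta^{1+\alpha}.
$$
If this is bounded along a subsequence for $\theta=\theta_n$, then (4) excludes a consistent test. An estimate that resolved $\theta_n$ would provide one, by comparison with $\theta_n/2$.

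*Part 2.* By (21), $J_n(w_\theta)_{22}\asymp(\theta+\sigma)^{\alpha-1}$. The other entries are bounded, and $J_n(w_\theta)_{11}\ge c$. As $\theta\to0$, it follows that $(J_n(w_\theta)^{-1})_{22}\asymp(\theta+\sigma)^{1-\alpha}$. Theorem 1 gives, for $\hat w_{\rm C}$,
$$
\hat\theta-\theta=O_P\big(\sigma(\theta+\sigma)^{(1-\alpha)/2}\big).
$$
This is $o_P(\theta_n)$ for $\theta\in\{0,\theta_n\}$ whenever $n^{(3-\alpha)/4}\theta_n\to\infty$.

Conversely, suppose that $n^{(3-\alpha)/4}\theta_n$ is bounded along a subsequence. Then so is $n\theta_n^2J_n(w_0)_{22}$. If $n\theta_n\to\infty$ along it, (3) shows that no stable extension resolves $\theta_n$. Otherwise the necessity in part 3 applies.

*Sufficiency in part 3.* Let $m=\lceil n^{1/(1+\alpha)}\rceil$. Choose disjoint sets $I_1,I_2$ of $m$ vertices with the fewest edges between them, and put
$$
\hat\theta=\min_{l=1,2}\ \frac{\sum_{i\in I_l}a_i}{\big\lceil\sum_{i\in I_l}\|\hat X_i\|\big\rceil}.
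$$
The two sets and the two denominators occupy $O(m\log n)$ bits.

For any pair of disjoint $m$-sets, let $u,u'$ be the sums of their latent positions, and let $N$ be the number of edges between them. For a fixed pair, $\mathbb E[N\mid X]=u^Tu'$.

Take $C_1$ large. With probability tending to one, at least $m$ vertices have first coordinate at most $C_1/m$, and at least $m$ others have second coordinate at most $C_1/m$. A pair of sets chosen from these has $u^Tu'\le2C_1m$. By Chebyshev's inequality, the minimizing pair has $N\le3C_1m$ with probability tending to one.

For a fixed pair, $\mathbb E[e^{-N}\mid X]\le e^{-u^Tu'/2}$. Hence
$$
\Pr[N\le3C_1m,\ u^Tu'\ge C_2m]\le e^{3C_1m-C_2m/4}\,\mathbb Ee^{-u^Tu'/4}. \tag{22}
$$
Each of $u,u'$ has a coordinate that is at least $m/4$. If it is the same coordinate, then $u^Tu'\ge m^2/16$. Otherwise, up to exchanging the sets, $u^Tu'\ge m(u_2+u'_1)/4$. Since $\mathbb Ee^{-mX_{11}/16}\le Cm^{-\alpha}$,
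$$
\mathbb Ee^{-u^Tu'/4}\le e^{-m^2/64}+2(Cm^{-\alpha})^{2m}.
$$
There are at most $(en/m)^{2m}\le(em^\alpha)^{2m}$ pairs. For $C_2$ large, a union bound in (22) shows that the minimizing pair has $u^Tu'\le C_2m$ with probability tending to one. After relabeling the sets,
$$
u_1,u'_2\ge m/4,\qquad u_2+u'_1\le4C_2.
$$

By Lemma 1, the denominators in $\hat\theta$ are $u_1(1+o_P(1))$ and $u'_2(1+o_P(1))$. The sets do not depend on $a$, so the first ratio tends to $1/2$. Given $(X,A)$, the second numerator has mean $u'_1/2+\theta u'_2$ and variance at most its mean. Therefore
$$
\hat\theta-\theta=O_P\big(1/m+\sqrt{\theta/m}\big)+\theta\,o_P(1).
$$
For $\theta\in\{0,\theta_n\}$, this is $o_P(\theta_n)$ when $m\theta_n\to\infty$.

*Part 4.* Fix $M$. The number of vertices with $X_{i1}\le\sigma$ tends to infinity in probability. Condition on $X$, with $S$ and all $\Gamma_i$ between $cnI$ and $nI$. Then $Z_{i1}/\sigma$ is a sum of independent centered terms of size $O(\sigma)$, with total variance bounded below. The Berry–Esseen theorem gives
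$$
\Pr[Z_{i1}\le-(4M+4)\sigma\mid X]\ge c_M.
$$
By Lemma 2 and Chebyshev's inequality, with probability tending to one this event occurs for some $i$ with $X_{i1}\le\sigma$.

For that vertex, Lemma 1 gives $(W\hat X_i)^Tw_0\le-2M\sigma$ and $\|\hat X_i\|\le2$. Every $u\in\hat{\mathcal T}_0$ has $(W\hat X_i)^TWu\ge0$, and hence $\|Wu-w_0\|\ge M\sigma$. Since $M$ was arbitrary, the proof is complete. ∎
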